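# A Contrastive Approach to Learning Singular Homogeneous Phylogenies

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov models on trees can be learned from their leaves in polynomial time when the transition matrices are nonsingular. Without that assumption they can encode noisy parity. We settle the case of *homogeneous* models, in which the degree and the transition matrix depend only on the level. These include all broadcast processes on complete trees. Provided the hidden states have inverse-polynomial probability, every such model can be learned in total variation, in polynomial time, from independent samples of its leaves. The matrices are arbitrary, the number of states may grow, and the tree is unknown. The starting point is that sibling subtrees form a similar pair in the sense of contrastive learning. The learned features also give a mean classifier for the root whose error is nearly Bayes optimal.

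## 1 Introduction

Our subject is *learning Markov models on trees*. A hidden state at the root is passed down a tree through noisy channels, and we want to learn the distribution of the leaves from independent samples. Such models are used for evolution, for broadcasting, and for hierarchical data in the theory of deep learning (Mossel, 2016).

Mossel and Roch (2005) gave a polynomial-time learner under two conditions: the transition matrices are quantitatively nonsingular, and states are not too rare. They also showed that singular models can encode noisy parity. Nonsingularity is a strong requirement. It fails, for example, whenever the leaves have fewer symbols than their parents have states.

These two results leave the homogeneous case undecided. It contains difficult singular models. In some of them the root can be reconstructed from the $n$ leaves, yet polynomials of degree $n^{\Omega(1)}$ cannot do so (Koehler and Mossel, 2022). Searching over the matrices takes time exponential in the number of states. To our knowledge, no polynomial-time learner was known even when the tree is given.

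We use the central idea of Arora et al. (2019): two independent draws from one latent class give access to the class means of a representation, with no need to identify the classes. In a homogeneous tree such pairs come for free. If $x,x^+$ are the leaves below two siblings and $Z$ is the state of their parent, then for any functions $\gamma,\gamma'$,

$$\mathbb E[\gamma(x)\gamma'(x^+)]=\mathbb E\big[\,\mathbb E[\gamma(x)\mid Z]\;\mathbb E[\gamma'(x)\mid Z]\,\big].$$

We obtain three results from this identity.

1. We learn the leaf distribution on a known tree from similar pairs, with no condition on the transition matrices.
2. We learn homogeneous models on an *unknown* tree from ordinary samples. This removes nonsingularity from the Mossel–Roch guarantee for this family.
3. We show that a mean classifier on the learned features predicts any label of the root almost as well as belief propagation with the true parameters.

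The lower bound on state probabilities remains, and the polynomials have very large degree. Sections 2 and 3 describe the setting and the results. Sections 4–6 contain the analysis, and Section 7 discusses earlier work.

## 2 Framework for Learning on Trees

### Markov Trees

A *Markov tree* is a rooted tree with leaves $1,\dots,n$, where $n\ge2$ and every internal node has at least two children. Each node $v$ has a state $Z_v$ in a finite set. The root state has an arbitrary law. If the parent of $v$ has state $z$, then $Z_v$ is drawn from $K_v(z,\cdot)$, independently on each edge.

We observe $X=(Z_1,\dots,Z_n)\in[A]^n$, where $A\ge2$. We write $P$ for the law of the model. States of probability zero are deleted, and the learner is given $p>0$ such that

$$\Pr[Z_v=z]\ge p\qquad\text{for every internal node }v\text{ and state }z.$$

Internal nodes therefore have at most $1/p$ states. The matrices $K_v$ may be singular or rectangular.

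**Definition 2.1 (Homogeneous Model).** A Markov tree is *homogeneous* if all leaves have the same depth $h$, nodes on one level have the same number of children, and edges between two consecutive levels carry the same matrix. Levels are numbered from $0$ at the leaves to $h\le\log_2 n$ at the root.

### Latent Classes and Similar Pairs

The *block* $X_v$ consists of the leaves below $v$. Its *latent class* is the state of the parent of $v$. The root is given a dummy parent with one state.

For a function $g$ of the class, let $\|g\|_v$ be its $L^2$ norm. Then

$$\sqrt p\,\max|g|\le\|g\|_v\le p^{-1/2}\,\mathbb E|g|.\tag{1}$$

The matrix $K_v$ maps functions of $Z_v$ to functions of the class. By Jensen's inequality it does not increase the $L^2$ norm. Unsubscripted norms are Euclidean.

A *test* $\gamma$ at $v$ is a function of the block, given as the expected output of a polynomial-time randomized procedure with outputs in $[-1,1]$. Let $M_v\gamma(z)$ be its mean on class $z$. A *similar pair* $(x,x^+)$ at $v$ consists of two independent blocks from one random class, so

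$$\langle M_v\gamma,M_v\gamma'\rangle_v=\mathbb E[\gamma(x)\gamma'(x^+)].\tag{2}$$

A *pair query* asks for (2) up to an additive tolerance.

### Evaluation Metric

The learner must output a distribution $Q$ on $[A]^n$ that can be evaluated and sampled in polynomial time. Its error is the total variation distance $\mathrm{TV}(P,Q)$ on the leaves. Neither the matrices nor the tree need be identifiable.

### Learning Algorithm

Suppose for now that the tree is known, its leaves are numbered from left to right, and internal nodes have two or three children. For a target error $\varepsilon\in(0,1)$, put $H=\lceil100nA/(p\varepsilon)\rceil$ and

$$B=H^3,\quad D=H^7,\quad\alpha=H^{-13},\quad\theta=H^{-14},\quad\lambda=H^{-96},\quad\kappa=\lambda^4/B^6.$$

Each node has a *dictionary* $\psi_v$, which is a vector of tests. At a leaf it consists of the $A$ symbol indicators. At an internal node it initially contains only the constant $1$. Let $\mu_v=M_v\psi_v$. A coefficient vector $b$ represents the function $b(z)=\langle\mu_v(z),b\rangle$.

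The algorithm repeats three steps.

**Step 1 (estimate).** For an internal node $v$, let $\phi_v=\bigotimes_u\psi_u$, with $u$ ranging over its children. Put

$$\nu_v=M_v(\phi_v,\psi_v)=\Big(K_v\bigotimes_u\mu_u,\ \mu_v\Big),\qquad G_v=\mathbb E[\nu_v\nu_v^T].$$

Use pair queries to compute a square rational matrix $R_v$ with

$$G_v+\operatorname{diag}(\kappa I,\lambda I)\preceq R_v^TR_v\preceq G_v+2\operatorname{diag}(\kappa I,\lambda I).\tag{3}$$

**Step 2 (define $Q$).** We define $Q(\cdot\mid x_{<t})$ by induction on $t$. For $x\in[A]^t$, set $q_i=Q(x_i\mid x_{<i})$ for $i<t$ and $q_t=1/A$. Let $Q_t(x)=\prod_{i\le t}q_i$.

Process the tree from the bottom up. Each node that is *solved* receives a message $\hat b_v$ and a vector $\beta_v$. A node *passes* if it is solved and $\|\beta_v\|\le B$.

- A leaf $i$ is always solved. If $i\le t$, then $\hat b_i=\beta_i$ is the indicator vector of $x_i$ divided by $q_i$. Otherwise it is the all-ones vector.
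- An internal node $w$ is *attempted* if its children pass. Introduce an unknown vector $b_v$ for each internal $v$ in its subtree, including $w$, and fix $b_i=\hat b_i$ at leaves. Linearize the product over the children of $v$ by setting

$$\mathrm{Lin}_v(b)=\bigotimes_u\hat b_u+\sum_u(b_u-\hat b_u)\otimes\bigotimes_{u'\ne u}\hat b_{u'},$$

with factors kept in child order. Then solve the linear least-squares problem

$$\mathrm{cost}_w=\min_b\|e(b)\|,\qquad e(b)=\big(R_v(\mathrm{Lin}_v(b),-b_v)\big)_v.\tag{4}$$

An attempted node $w$ is solved if $\mathrm{cost}_w\le\theta$. In that case $\hat b_w$ is the minimizing $b_w$, rounded to multiples of $\theta/D$, and $\beta_w=R_w(0,\hat b_w)$.

The root dictionary will never grow, so the root message is a number. Let $Q(o\mid x_{<t})$ be proportional to $\max\{\hat b_{\rm root}(x_{<t}o),\theta\}$, using $\theta$ if the root does not pass.

**Step 3 (look for a new test).** Call a test $\gamma$ at $v$ *covered* if

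$$\mathrm{res}_v(\gamma):=\min_b\ \|M_v\gamma-b(\cdot)\|_v^2+\lambda\|b\|^2\le4\lambda.\tag{5}$$

For $F:[A]^t\to[-1,1]$, define a test $F^v$ at $v$ as follows. Run the sequential sampler for $Q_t$, force the positions below $v$ to equal the input block, and output $F$ of the result.

For each $t$ and each internal $w$, let $\hat e$ be the optimal residual in (4) and put $y(x)=\hat e/\|\hat e\|_\infty$. Put $y=0$ if $w$ is not attempted or $\hat e=0$. For every coordinate $(v,j)$ of $y$, form these *candidates*:

- the test $F^v$ for $F=y_{v,j}$;
- for each internal child $u$ of $v$ and each choice of coordinates $(i_{u'})_{u'\ne u}$ for its siblings, the test $F^u$ for $F=y_{v,j}\prod_{u'\ne u}(\beta_{u',i_{u'}}/B)$.

Here $F=0$ whenever $y=0$, so $|F|\le1$. Estimate the minimum in (5) for every candidate. If some estimate exceeds $4\lambda$, append one such candidate to its dictionary and return to Step 1. Otherwise output $Q$.

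## 3 Overview of Analysis and Results

Why is this algorithm needed? One could instead learn features level by level. But a polynomial loss in accuracy at each of $\log n$ levels would give only a quasi-polynomial bound. Problem (4) avoids this by refitting all messages in a subtree together.

**Theorem 4.1 (informal).** *On a known tree, polynomially many pair queries suffice to learn $P$ in polynomial time, whatever the matrices.*

The proof has two halves. A small cost certifies that a message is accurate. If the cost is often large, the residual yields an uncovered test. The second event can occur only polynomially often, because there are few latent classes. Linearization contributes errors of order $\alpha^2$ to messages whose error is $\alpha$, which is why one value of $\alpha$ serves all levels.

**Theorem 5.1 (informal).** *Homogeneous models on an unknown tree can be learned in polynomial time from independent samples.*

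By Jensen's inequality, the similarity of two blocks can only decrease as their common ancestor moves up. Any visible drop reveals a level of the tree. We run the learner on the levels found so far. If the missing levels noticeably affect one of its queries, that query reveals another level.

## 4 Guaranteed Learning from Similar Pairs

**Theorem 4.1.** *Consider a Markov tree whose shape is known and whose internal nodes have two or three children. Given any answers to its pair queries within tolerance $H^{-410}$, the algorithm stops in time $\mathrm{poly}(H)$, and:*

*(a) $\mathrm{TV}(P,Q)\le\varepsilon$.*

*(b) It provides a vector $\phi$ of at most $H^7$ tests and a polynomial-time computable map $f$ with $\sum_x\|f(x)\|\le H^{153}$ such that, for every root state $z$,*

$$\sum_x\big|P(x\mid z)-\langle\mathbb E[\phi(X)\mid z],f(x)\rangle\big|\le\varepsilon.$$

The proof uses three lemmas. The first is proved in Appendix A.1.

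**Lemma 4.2.** *The algorithm stops in time $\mathrm{poly}(H)$ with all candidates covered. Throughout, (3) holds, every $\nu_v$ has dimension at most $D$, and the root dictionary is $(1)$.*

### 4.1 Upper Bound using the Least-Squares Cost

Fix $t$ and let $x\sim Q_t$. Write $x_{<v}$ for the symbols of $x$ to the left of block $v$. The exact message is

$$L_v(z)=\frac{\Pr[X_i=x_i\text{ for all }i\le t\text{ below }v\mid\text{class }z]}{\prod_{i\le t\text{ below }v}q_i}.$$

At leaves $L_i=\hat b_i(\cdot)$, and at internal nodes $L_v=K_v\prod_uL_u$. Also $L_{\rm root}=P(x)/Q_t(x)$ and $\mathbb E[L_v(z)\mid x_{<v}]=1$.

Suppose the children of $v$ pass. Expand $\prod_uL_u$ around $\prod_u\hat b_u$. For every $b$ this gives the following identity of functions:

$$r_v(b):=\big\langle\nu_v,(\mathrm{Lin}_v(b),-b_v)\big\rangle=K_v\Big[\sum_u(b_u-L_u)\prod_{u'\ne u}\hat b_{u'}-\mathrm{Rem}_v\Big]-(b_v-L_v),\tag{6}$$

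where, with $J$ ranging over sets of children,

$$\mathrm{Rem}_v=\sum_{|J|\ge2}\ \prod_{u\in J}(L_u-\hat b_u)\prod_{u\notin J}\hat b_u.$$

We also use a *product rule*. Take nonnegative variables attached to disjoint blocks. Suppose each is determined by the symbols up to the end of its block, and has conditional mean at most $c_i$ given the symbols before its block. Then their product has mean at most $\prod_ic_i$, even given a prefix preceding all the blocks. To see this, integrate from right to left.

**Lemma 4.3.** *For any dictionaries, every node $w$ and every class $z$,*

$$\mathbb E\big[\mathbf 1\{w\text{ solved}\}\,|\hat b_w(z)-L_w(z)|\ \big|\ x_{<w}\big]\le\alpha.$$

*Proof.* We induct up the tree. Leaves have no error. Suppose $w$ is solved, and let $b$ minimize (4). By (1) and (3), $|r_v(b)|\le\theta/\sqrt p$ pointwise for each internal $v$ in the subtree.

Solve (6) for $b_v-L_v$ and unroll the recursion from $w$. This gives

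$$|b_w(z)-L_w(z)|\le\sum_v\mathbb E_Z\Big[\Big(\frac\theta{\sqrt p}+|\mathrm{Rem}_v(Z_v)|\Big)\prod_{u\in\mathrm{Off}(v)}|\hat b_u(Z_{\mathrm{parent}(u)})|\Big].$$

Here $Z$ is a copy of the hidden states, independent of $x$ and conditioned on $w$ having class $z$. The set $\mathrm{Off}(v)$ consists of the siblings of the nodes on the path from $v$ to $w$, excluding siblings of $w$.

The nodes of $\mathrm{Off}(v)$ and the children of $v$ have disjoint blocks, and all are solved. Fix $Z$. By induction, each factor $|\hat b_u-L_u|$ on the solved event has conditional mean at most $\alpha$. Each factor $|\hat b_u|$ has conditional mean at most $1+\alpha$. By the product rule, the remainder contributes at most

$$3\alpha^2(1+\alpha)+\alpha^3\le4\alpha^2,\tag{7}$$

and the off-path factors contribute at most $(1+\alpha)^n\le2$. Rounding changes $b_w(z)$ by at most $\theta$. The total is at most $2n(\theta/\sqrt p+4\alpha^2)+\theta\le\alpha$. ∎

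### 4.2 Covered Tests Force a Small Cost

**Lemma 4.4.** *If all candidates are covered, then for every $t$ and internal $w$,*

$$\mathbb E[\mathbf 1\{w\text{ attempted}\}\,\mathrm{cost}_w]\le5nD\alpha^2.$$

*Proof.* At leaves put $b^*_i=\hat b_i$. At an internal node let $b_v^*$ minimize $\|L_v-b(\cdot)\|_v^2+\lambda\|b\|^2$. This minimizer is a fixed linear function of $L_v$.

For any $F$, the denominator of $L_v$ cancels the sampling probabilities inside block $v$. Hence $\mathbb E[F L_v]=M_vF^v$. By linearity, $\mathbb E[Fb_v^*]$ is the minimizer in (5) for $F^v$. So, when $F^v$ is covered,

$$\big\|\mathbb E[F\,(b_v^*(\cdot)-L_v)]\big\|_v\le2\sqrt\lambda,\qquad\|\mathbb E[Fb_v^*]\|\le2.\tag{8}$$

The normal equations of (4) give $\langle\hat e,e(b^*)\rangle=\|\hat e\|^2$. Thus $\mathrm{cost}_w\le\langle y,e(b^*)\rangle$ when $w$ is attempted. Taking expectations,

$$\mathbb E[\mathbf 1\{w\text{ attempted}\}\,\mathrm{cost}_w]\le\sum_{v,j}\big\|R_v\,\mathbb E[y_{v,j}(\mathrm{Lin}_v(b^*),-b_v^*)]\big\|.$$

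There are at most $nD$ terms. By (3), each is at most

$$\|\mathbb E[y_{v,j}r_v(b^*)]\|_v+\sqrt{2\kappa}\,\|\mathbb E[y_{v,j}\mathrm{Lin}_v(b^*)]\|+\sqrt{2\lambda}\,\|\mathbb E[y_{v,j}b_v^*]\|.\tag{9}$$

We bound these three quantities in reverse order. Recall that $y\ne0$ implies that all proper descendants of $w$ pass.

The third is at most $3\sqrt\lambda$ by (8).

For the second, passing nodes have $\|\hat b_u\|\le B/\sqrt\lambda$ by (3). For internal $u$, comparison with $b=0$ and (1) give $\mathbb E\|b_u^*\|\le\mathbb E\|L_u\|_u/\sqrt\lambda\le B/\sqrt\lambda$. The tensor $\mathrm{Lin}_v(b^*)$ is a signed sum of at most five products, each with at most one starred factor. The second quantity is therefore at most $5\sqrt{2\kappa}(B/\sqrt\lambda)^3\le8\sqrt\lambda$.

For the first, use (6) and the fact that $K_v$ is a contraction. The term $b_v^*-L_v$ contributes at most $2\sqrt\lambda$ by (8). The remainder contributes at most $4\alpha^2$ by (7). Leaf children contribute nothing to the sum over $u$.

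It remains to treat an internal child $u$. For each sibling $u'$ write $\hat b_{u'}(z)=\langle a_{u'}(z),\beta_{u'}\rangle$, where $a_{u'}=\mu_{u'}$ at a leaf and $a_{u'}=R_{u'}^{-T}\nu_{u'}$ otherwise. By (1) and (3), all coordinates of $a_{u'}$ are bounded by $p^{-1/2}$. Expand $\prod_{u'\ne u}\hat b_{u'}$ in these coordinates. We get at most $D^2$ terms. Each is a fixed function bounded by $B^2/p$, multiplied by $\mathbb E[F(b_u^*-L_u)]$ for a candidate $F^u$. By (8), this child contributes at most $2D^2B^2\sqrt\lambda/p$.

Altogether, (9) is at most $4\alpha^2+(13+6D^2B^2/p)\sqrt\lambda\le5\alpha^2$. ∎

*Proof of Theorem 4.1.* Lemma 4.2 gives the running time and lets us apply Lemma 4.4.

At a leaf, $\mathbb E\|\beta_i\|\le A$. At a solved internal node, (3) gives $\sqrt{2\lambda}\|\hat b_w\|\le1$, and hence $\|\beta_w\|\le\|\hat b_w(\cdot)\|_w+1$. Lemma 4.3 and (1) then give $\mathbb E[\mathbf 1\{w\text{ solved}\}\|\beta_w\|]\le3/\sqrt p$.

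If the root does not pass, consider a lowest node that does not pass. Either its cost or its norm is too large. Markov's inequality gives

$$Q_t(\text{root does not pass})\le n\Big(\frac{5nD\alpha^2}\theta+\frac{3/\sqrt p+A}B\Big)\le H^{-2}.\tag{10}$$

Couple $P$ and $Q$ optimally one symbol at a time. Summing over the first disagreement,

$$\mathrm{TV}(P,Q)\le\sum_{t=1}^n\sum_{s\in[A]^{t-1}}\min\{P(s),Q(s)\}\,\mathrm{TV}\big(P(\cdot\mid s),Q(\cdot\mid s)\big).$$

Call $s$ good if the root passes on $so$ for every symbol $o$. By (10), the other prefixes have $Q$-mass at most $AH^{-2}$. For good $s$, put $c_o=Q_t(so)\max\{\hat b_{\rm root}(so),\theta\}$. Since $Q(\cdot\mid s)$ is the normalization of $c$,

$$P(s)\,\mathrm{TV}\big(P(\cdot\mid s),Q(\cdot\mid s)\big)\le\sum_o|c_o-P(so)|.$$

By Lemma 4.3 the right side sums to at most $\alpha+\theta$ over good $s$. Hence $\mathrm{TV}(P,Q)\le n(AH^{-2}+\alpha+\theta)\le1/H$, which proves (a).

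For (b), take $t=n$, $\phi=\phi_{\rm root}$ and

$$f(x)=Q_n(x)\,\mathbf 1\{\text{root passes}\}\bigotimes_u\hat b_u,$$

where $u$ ranges over the children of the root. Then $\sum_x\|f(x)\|\le(B/\sqrt\lambda)^3=H^{153}$. We have $P(x\mid z)=Q_n(x)\prod_uL_u(z)$. By the product rule, strings on which the root passes contribute error at most $(1+\alpha)^3-1$. The other strings have $P$-mass at most $1/H+AH^{-2}\le2/H$. They therefore contribute at most $2/(pH)$. The sum is at most $\varepsilon$. ∎

### 4.3 Similar Pairs from Siblings

**Corollary 4.5.** *For a homogeneous model on a known tree, with arbitrary degrees, the conclusions of Theorem 4.1 can be obtained from estimates of polynomially many test means $\mathbb E[F(X)]$, each within $H^{-410}/3$.*

*Proof.* Divide the $d$ children of a node into groups of sizes $\lfloor d/2\rfloor$, $\lfloor d/2\rfloor$ and $d\bmod2$. Put each group of size at least two under a new node that copies the parent's state, and divide it in the same way. This preserves $P$ and $p$, and every internal node now has two or three children.

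Each non-root block is a union of at most $d/2$ original sibling blocks. A disjoint group of equally many siblings completes a similar pair within the same sample. At the root, (2) is a product of two ordinary means. ∎

## 5 Guarantees for Unknown Trees

**Theorem 5.1.** *There is an algorithm that, given $p,\varepsilon,\delta$ and independent leaf samples from any homogeneous model on an unknown tree, outputs $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$ with probability at least $1-\delta$. Its time and sample size are $\mathrm{poly}(n,A,1/p,1/\varepsilon,\log(1/\delta))$.*

Call a level *known* if the learner has its partition of the leaves into blocks. Initially levels $0$ and $h$ are known. The known levels form the *coarse tree*. For a non-root coarse node $u$, write $u^+$ for its true parent and $\bar u$ for its coarse parent.

To *move* $u$ is to generate its state from $P(Z_u\mid Z_{\bar u})$, independently, instead of from its true parent. Moves preserve the marginal of each state and the joint law of each pair $(Z_{u^+},Z_{\bar u})$. Moving every non-root coarse node gives a homogeneous model $\bar P$ on the coarse tree, with the same $p$. Define

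$$\eta_u=\mathbb E\,\mathrm{TV}\big(P(X_u\mid Z_{u^+}),P(X_u\mid Z_{\bar u})\big),\qquad\sigma_w=\sum_{u}\eta_u,$$

where the sum is over the coarse proper descendants of $w$.

We always make moves from the top down, one coarse sibling group at a time. When $u$ is moved, nothing below it has changed. The move replaces the conditional law $P(X_u\mid Z_{u^+})$ by $P(X_u\mid Z_{\bar u})$ and leaves the law outside its subtree intact. Consequently,

$$\mathrm{TV}\big(P(Z_w,X_w),\bar P(Z_w,X_w)\big)\le\sigma_w.\tag{11}$$

A test at a coarse node is *symmetric* if it is invariant under automorphisms of the coarse subtree. We symmetrize a test by first applying a random automorphism. This preserves its conditional means under $\bar P$. A symmetric test can be applied at any node on its level. By homogeneity, its conditional means under $P$ are the same at all those nodes.

### 5.1 Finding a Level via Jensen's Inequality

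For a symmetric test at a non-root coarse node $u$, put

$$\mathrm{gap}(\gamma)=\mathbb E\big(\mathbb E[\gamma\mid Z_{u^+}]-\mathbb E[\gamma\mid Z_{\bar u}]\big)^2.$$

**Lemma 5.2 (Split).** *Given a symmetric $\gamma$ and $g>0$, in time $\mathrm{poly}(n,1/g,\log(1/\delta))$, counting calls to $\gamma$, one can find a new level or certify $\mathrm{gap}(\gamma)\le g$. The outcome is correct with probability at least $1-\delta$.*

*Proof.* Let $\ell$ be the level of $\gamma$ and $\ell'$ the next known level. Let $m_j$ be the second moment of the conditional mean of $\gamma$ given the state of the level-$j$ ancestor. Jensen's inequality gives $m_{\ell+1}\ge\dots\ge m_{\ell'}$, and $\mathrm{gap}(\gamma)=m_{\ell+1}-m_{\ell'}$.

If distinct coarse siblings $u,u'$ have their lowest true common ancestor at level $j$, then $\mathbb E[\gamma(X_u)\gamma(X_{u'})]=m_j$. Estimate all these similarities within $g/(8n)$ and sort them.

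Suppose two consecutive estimates differ by more than $g/(2n)$. The pairs above this jump are exactly those whose common ancestor has level at most $j$, for some $\ell<j<\ell'$. Their connected components give level $j$. Conversely, if the gap exceeds $g$, then some $m_j-m_{j+1}$ exceeds $g/n$ and such a jump occurs. ∎

### 5.2 Price of the Missing Levels

Bound (11) is too weak to justify the learner's queries, whose tolerance is much smaller than its final error. The next lemma improves the accuracy for any particular test. It is proved in Appendix A.2.

**Lemma 5.3 (Audit).** *Let $w$ be an internal coarse node, and suppose $\eta_u\le\eta$ for its coarse proper descendants. Put $\zeta=\sqrt{n\eta/p}$ and suppose $2n\zeta/p^2\le\omega\le1/2$. Fix a constant integer $k\ge1$. Given $\omega$ and a symmetric test $F$ at $w$, one can find a new level or certify that*

$$\big|\mathbb E_P[F\mid Z_w=z]-\mathbb E_{\bar P}[F\mid Z_w=z]\big|\le26n\omega^k/p^3\qquad\text{for all }z.$$

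*The outcome is correct with probability at least $1-\delta$. The time is $\mathrm{poly}(n,1/p,1/\omega,\log(1/\delta))$, counting calls to $F$.*

*Proof of Theorem 5.1.* Set

$$\varepsilon_0=\Big(\frac{p\varepsilon}{2nA}\Big)^{12},\qquad\eta=2n^3\varepsilon_0,\qquad\omega=\varepsilon_0^{1/4},\qquad\tau=\varepsilon_0^{1000}.$$

These satisfy the numerical conditions of Lemma 5.3. With $k=4004$ its error is at most $\tau$. At target error $\varepsilon_0$, the parameter of Theorem 4.1 satisfies $H\le\varepsilon_0^{-2}$.

Process the known levels from the bottom up, choosing one node $w$ on each.

- At a leaf, run Split on each symbol indicator with $g=\tau^2$.
- At an internal node, run Corollary 4.5 on its coarse subtree with target error $\varepsilon_0$. Symmetrize each query, audit it, and answer with its empirical mean, accurate to $\tau$. Then symmetrize and audit every coordinate of the resulting $\phi$. Unless $w$ is the root, also run Split on these coordinates with $g=\tau^2$.

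Restart whenever a new level is found. This happens at most $h$ times. If the root is completed, output its $Q$. All calls use fresh samples, and we divide the failure probability among polynomially many calls. Assume they are all correct.

We claim that on each completed non-root level,

$$\eta_w\le2\varepsilon_0+2\sigma_w.\tag{12}$$

By homogeneity it suffices to prove this for the chosen node. At a leaf, $\eta_w\le A\tau$, so (12) holds.

Suppose (12) holds below $w$. Then $\sigma_w+\varepsilon_0\le3\sum_u(\sigma_u+\varepsilon_0)$, summed over coarse children. Iterating,

$$\sigma_w+\varepsilon_0\le3^hn\varepsilon_0\le n^3\varepsilon_0.\tag{13}$$

In particular $\eta_u\le\eta$ below $w$, so the audits apply. Each answer is within $2\tau\le H^{-410}/3$ of its value under $\bar P$. Hence Theorem 4.1 holds for $\bar P$ on this subtree.

Let $\rho$ and $\rho'$ be the conditional laws of $Z_w$ given $Z_{w^+}$ and $Z_{\bar w}$. By part (b), the $\rho$- and $\rho'$-mixtures of the laws $\bar P(X_w\mid Z_w=z)$ are at total variation distance at most

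$$\varepsilon_0+H^{153}\Big\|\sum_z(\rho(z)-\rho'(z))\,\mathbb E_{\bar P}[\phi\mid Z_w=z]\Big\|.$$

By Audit and Split, each coordinate of this vector has expected absolute value at most $3\tau$. The expected distance is thus at most $\varepsilon_0+3H^{160}\tau\le2\varepsilon_0$. Both $\rho$ and $\rho'$ average to the law of $Z_w$. So, by (11), replacing $\bar P$ with $P$ changes each mixture by at most $\sigma_w$ in expectation. This proves (12).

At the root, part (a), (11) and (13) give $\mathrm{TV}(P,Q)\le\sigma_{\rm root}+\varepsilon_0\le\varepsilon$. ∎

## 6 Root Classification and Limitations

### 6.1 Guarantees for the Mean Classifier

Let $Y\in[C]$ be any label that is independent of $X$ given the root state. Take $f$ and the symmetrized $\phi$ from the last run in Theorem 5.1. Both are learned without labels. With $\mu_c=\mathbb E[\phi(X)\mid Y=c]$, define the mean classifier

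$$x\mapsto\arg\max_c\ \Pr[Y=c]\,\langle\mu_c,f(x)\rangle.$$

This adapts the classifier of Arora et al. by using separate maps for the class means and the test point.

**Corollary 6.1.** *Estimate the vectors $\Pr[Y=c]\mu_c$ from $\mathrm{poly}(n,A,C,1/p,1/\varepsilon,\log(1/\delta))$ labeled samples. With probability at least $1-2\delta$, the resulting classifier has error at most the Bayes error plus $\varepsilon$.*

*Proof.* Theorem 4.1(b), the audit of $\phi$, and (11) give

$$\sum_{x,c}\big|P(x,c)-\Pr[Y=c]\langle\mu_c,f(x)\rangle\big|\le\varepsilon_0+H^{160}\tau+2\sigma_{\rm root}\le\varepsilon/2.$$

Estimating each coordinate within $\varepsilon/(2CH^{160})$ adds at most $\varepsilon/2$. The excess error of a rule that maximizes estimated joint probabilities is at most their total $\ell_1$ error. ∎

### 6.2 Limitations without Homogeneity

The reduction of Mossel and Roch adapts to complete trees. A balanced shape alone is therefore not enough.

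**Proposition 6.2.** *Suppose matrices may vary from edge to edge. A polynomial-time learner for known complete binary trees with $A=2$ and $p=1/4$ would learn parity with noise rate $1/4$ in polynomial time.*

*Proof.* Let $S\subseteq[n-1]$ be the secret. Draw $v\in\{0,1\}^n$ uniformly among vectors of even parity supported on $S\cup\{n\}$. The state of an internal node is the pair of parities of $v$ on its two child subtrees. This is a Markov tree, and each state is uniform on a subspace of $\mathbb F_2^2$.

Leaves in $S$ report $v_i$. Leaf $n$ reports $v_n$, flipped with probability $1/4$. The other leaves report fresh random bits. The result is a uniform example with a noisy parity label.

A hypothesis within total variation $1/40$ predicts the parity with error at most $1/10$. A majority vote over its predictions at random pairs differing in coordinate $i$ decides whether $i\in S$. ∎

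## 7 Related Work

The closest result is that of Mossel and Roch (2005). Their learner allows edge-dependent matrices and unbalanced trees, but needs nonsingularity. Theorem 5.1 allows arbitrary matrices and needs homogeneity. Spectral methods for chains and trees also rely on rank conditions (Hsu et al., 2012; Anandkumar et al., 2011). Efficient learning without such conditions is known for two-state models (Cryan et al., 2001; Choo et al., 2022). Koehler and Mossel (2022) reconstruct the root on an unknown tree for particular models, whereas we learn an arbitrary unknown channel.

The latent-class model, the use of Jensen's inequality to pass to class means, and the mean classifier come from Arora et al. (2019). Conditionally independent views go back to co-training (Blum and Mitchell, 1998). Making a feature by fixing some arguments of a function to sampled data resembles the landmark embeddings of Tosh et al. (2021).

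We also borrow from query learning of sequence models. Enlarging a set of tests until it explains the data is the strategy of Angluin (1987), adapted to hidden Markov models by Kakade et al. (2023). Liu and Moitra (2024) control accumulated error by convex optimization at sampling time. Golowich et al. (2025) combine a program for the coefficients along a sequence with an elliptical potential, which is the nearest precedent for Steps 2 and 3. These algorithms query the target at inputs of their choice. Ours uses independent samples and must also handle products of messages and an unknown tree. Gauss–Newton linearization, the determinant potential and hybrid arguments are standard tools.

## 8 Conclusion

Singular matrices are no obstacle to learning homogeneous trees in polynomial time. Sibling pairs measure which features depend on the hidden state, and the same measurements reveal as much of the tree as the distribution requires.

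Our exponents are far too large for practice, and the hypothesis is an autoregressive distribution that need not be a Markov tree. We leave open whether proper learning is possible and whether $1/p$ can be replaced by the number of states.

## A Deferred Proofs

### A.1 Proof of Lemma 4.2

As long as dictionaries have size at most $H^2$, all Gram matrices have dimension at most $H^6+H^2\le D$. Pair queries then give symmetric estimates with operator error at most $DH^{-410}\le\kappa/4$.

To obtain (3), add $\frac32\operatorname{diag}(\kappa I,\lambda I)$ to the estimate of $G_v$. Then compute a rational Cholesky factor whose square $R_v^TR_v$ is accurate to $\kappa/4$.

To estimate $\mathrm{res}_v(\gamma)$, add $\kappa I/4$ to the estimated Gram matrix of $(\psi_v,\gamma)$ and minimize the resulting quadratic. The result is at least $\mathrm{res}_v(\gamma)$. The true minimizer has $\|b\|^2\le1/\lambda$, so the estimate is too large by at most $\kappa(1+1/\lambda)\le\lambda$.

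Thus all candidates are covered at termination, and every appended test has $\mathrm{res}_v>3\lambda$. At the root, choosing $b=\mathbb E\gamma$ gives $\mathrm{res}\le\lambda$. Nothing is ever appended there.

Let $C_v=\mathbb E[\mu_v\mu_v^T]$. By the Schur complement formula, appending $\gamma$ multiplies $\det(I+C_v/\lambda)$ by $1+\mathrm{res}_v(\gamma)/\lambda>4$. For a dictionary of size $m$, the matrix $C_v$ has rank at most $1/p$ and trace at most $m$. Therefore

$$4^{m-1}\le(1+m/\lambda)^{1/p}.$$

This fails at $m=H^2$, so that size is never reached. There are at most $nH^2$ rounds, each with polynomially many candidates.

Evaluating $Q$ or a candidate uses only the matrices $R_v$ of its own round. It never calls an earlier test. Because messages are rounded, each instance of (4) is a rational least-squares problem of polynomial bit size. Products of tests are evaluated with independent coins. Hence every round takes polynomial time. ∎

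### A.2 Proof of Lemma 5.3

All distributions of strings in this proof are on the block of $w$.

**The procedure.** Define a distribution $\Omega$ as follows. Draw a sample. Then, $k$ times, choose uniformly among doing nothing and the coarse proper descendants of $w$. If a node is chosen, overwrite its block with the same block of a fresh sample.

For a coarse proper descendant $u$, let $V$ be its coarse siblings that precede it in the order of moves. Define $\Omega_u$ by taking two independent draws from $\Omega$. Use one on the blocks of $V$ and the other everywhere else.

For a string $x$, let $\gamma_{u,x}$ be $F$ with all positions outside $u$ fixed to $x$. This is a symmetric test at $u$. Put

$$N=2(2n/p^3)^k,\qquad g=\omega^{3k},\qquad\mathcal B_u=\{x:\mathrm{gap}(\gamma_{u,x})>g\}.$$

For each $u$, draw $O(N^2\omega^{-k}\log(n/\delta))$ strings from $\Omega_u$ and run Split on their tests. Choose the failure probabilities of these calls to sum to $\delta/2$. With probability at least $1-\delta$, either a new level is found or

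$$\Omega_u(\mathcal B_u)\le\omega^k/N^2\qquad\text{for every }u.\tag{14}$$

We show that (14) implies the stated bound. Write $P_U$ for the model after the nodes in $U$ have been moved.

**Step 1 (moving a whole group).** Call a pair of states $(z,z')$ *close* for $u$ if $P(X_u\mid Z_{u^+}=z)$ and $P(X_u\mid Z_{\bar u}=z')$ are within total variation $\zeta$. Define the measure

$$\pi_u=\sum_{(z,z')\text{ close}}\big(P(X_u\mid Z_{\bar u}=z')-P(X_u\mid Z_{u^+}=z)\big)_+.$$

Its mass is at most $\zeta/p^2$, and $\pi_u\le p^{-3}P(X_u)$ pointwise. Let $O_u$ be the positive linear operator on measures that sums out block $u$ and replaces it by $\pi_u$.

Suppose $U'$ is obtained from $U$ by moving all coarse children of a node $a$. Condition on $Z_a=z'$. In both models $X_a$ is then independent of the outside, and the outside has the same law.

By Markov's inequality, all pairs $(Z_{u^+},z')$ for these children are close, except with conditional probability $n\eta/(p\zeta)=\zeta$. When they are close,

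$$\bigotimes_uP(X_u\mid Z_a=z')\le\bigotimes_u\big(P(X_u\mid Z_{u^+})+\pi_u\big).$$

Averaging gives $(1-\zeta)P_{U'}\le\prod_u(I+O_u)P_U$. We iterate over the groups and use $(1-\zeta)^{-n}\le2$. After any number of whole groups,

$$P_U\le2\prod_{u\in U}(I+O_u)\,P,$$

with the operators applied in the order of moves.

Expand the product. The terms with $j$ overwrites have total mass at most $(2n\zeta/p^2)^j\le\omega^j$. Each term with $j\le k$ is at most $p^{-3k}$ times the law produced by a distinct sequence of choices in $\Omega$. Each such sequence has probability at least $(2n)^{-k}$. Thus

$$P_U\le N\Omega+(\text{a measure of mass at most }2\omega^k).\tag{15}$$

**Step 2 (part of a group).** Just before a child $u$ of $a$ is moved, the model is $P_{U\cup V}$. Given $Z_a$, the blocks of $V$ are independent of all other leaves. Their conditional law is at most $1/p$ times their marginal. Therefore

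$$P_{U\cup V}\le p^{-1}\,P_{U'}(\text{blocks of }V)\otimes P_U(\text{other leaves}).$$

By (15), we can discard mass at most $2\omega^k$ from each of $P_U$ and $P_{U'}$ so that what remains is at most $N\Omega$. Together with (14), this gives

$$P_{U\cup V}(\mathcal B_u)\le\frac{N^2\Omega_u(\mathcal B_u)+4\omega^k}p\le\frac{5\omega^k}p.\tag{16}$$

**Step 3 (the effect of one move).** Put

$$\Delta_x(z,z')=\mathbb E_P[\gamma_{u,x}\mid Z_{u^+}=z]-\mathbb E_P[\gamma_{u,x}\mid Z_a=z'].$$

Then $|\Delta_x|\le2$. For any state $z_0$, moving $u$ changes $\mathbb E[\mathbf 1\{Z_w=z_0\}F]$ by at most $\mathbb E_{P_{U\cup V}}|\Delta_X(Z_{u^+},Z_a)|$.

State pairs of probability below $\omega^k$ have total probability at most $\omega^k/p^2$. For any other pair and any $x\notin\mathcal B_u$, the definition of the gap gives $|\Delta_x|\le\sqrt{g/\omega^k}=\omega^k$. With (16), the change is at most

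$$\frac{10\omega^k}p+\frac{2\omega^k}{p^2}+\omega^k\le\frac{13\omega^k}{p^2}.$$

Fewer than $2n$ moves turn $P$ into $\bar P$ below $w$. Summing over them and dividing by $\Pr[Z_w=z_0]\ge p$ gives $26n\omega^k/p^3$. ∎
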